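# GLASS in a Batch: When the Max-Zero-One Labeling Trick Identifies Every Subgraph

Claude

*Autonomous unpublished manuscript*

## Abstract

GLASS predicts a batch of subgraphs in one forward pass by giving label 1 to every node that lies in some subgraph of the batch. This max-zero-one labeling trick is regarded as a lossy approximation, and the labels of the other subgraphs as noise. We ask when these labels instead let the model identify its targets up to isomorphism. Suppose that any two neighborhoods of an $n$-node graph differ in at least $\delta$ nodes. We show that the worst-case threshold is $\delta=2^{\Theta(\sqrt{\log n})}$. Above it, on every graph, a random batch and two message passing layers give all nodes distinct embeddings with high probability. Below it, there are graphs on which random batches of every density fail at every depth. We also determine the cost of taking the maximum of the labels rather than concatenating them. On every graph, two max-zero-one layers separate the nodes whenever one concatenation layer does, provided the batch can be enlarged by a factor $2^{O(\sqrt{\log n})}$. This factor is optimal up to the constant in the exponent. The main tool is a Littlewood–Offord inequality for corners of polytopes.

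## 1 Introduction

Many learning tasks concern a group of nodes inside one large graph. Pooling the output of a graph neural network (GNN) over the group is not enough, because the GNN does not know which nodes belong to it. A labeling trick (Zhang et al., 2021) supplies this information by marking the group before message passing, at the price of one forward pass per group.

GLASS (Wang & Zhang, 2022) avoids this price by marking a whole batch of groups at once. Take a protein network in which we classify a hundred complexes together. A protein can count its marked neighbors, but it cannot tell which complex a mark came from. Wang & Zhang treat the foreign marks as noise, and argue that they do little harm when they lie far from the target. They also consider concatenating the labels, which would give each mark a name, and choose the maximum because it keeps the label length fixed.

However, foreign marks also carry information. On a strongly regular graph, all one-node targets receive the same embedding when each is processed alone. Marks placed elsewhere can serve as landmarks that tell these targets apart. For named landmarks this is classical (Babai, 1980a). The landmarks of GLASS all look the same, and it is not clear how much they can do.

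**Present work** We determine when they suffice. Let each node join the batch with probability $p$, and let neighborhoods differ in at least $\delta$ nodes.

- If $\min(p,1-p)\,\delta\ge 2^{300\sqrt{\log n}}$, two layers separate all nodes with high probability, on every graph (Theorem 2 and Corollary 1).
- For some connected graphs with $\delta=2^{\Omega(\sqrt{\log n})}$, every $p$ and every depth confuse non-isomorphic nodes (Theorem 1). By contrast, concatenation needs only $p\delta\ge3\ln n$.
- On every graph, an extra layer and a batch larger by a factor $2^{O(\sqrt{\log n})}=n^{o(1)}$ replace one-layer concatenation, as long as the batch density stays at most $1/2$ (Theorem 3). A factor $2^{o(\sqrt{\log n})}$ does not.

In particular, the expressive power of GLASS is not monotone in the batch size. Our results are asymptotic and concern expressive power rather than training.

## 2 Related Work

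**Labeling trick.** Zhang et al. (2021) and Wang et al. (2023) obtain structural representations of node sets by relabeling for each target and assuming a GNN that already separates all non-isomorphic nodes. Wang & Zhang (2022) prove their separation results for zero-one labels. We use ordinary message passing and one labeling for the whole batch.

**Random node features.** Random features that are distinct with high probability make GNNs universal (Abboud et al., 2021; see also Sato et al., 2021). Distinct features take $\Omega(\log n)$ bits per node. Papp et al. (2021) and Papp & Wattenhofer (2022) drop or mark nodes and aggregate many passes. Closest to our setting, Nerem et al. (2026) study finitely many random colors. They obtain identifiers from two colors on graphs with a long path attached to each node, and derive lower bounds from small gadgets that happen to be monochromatic. Our upper bound holds for all well-separated graphs. Our lower bound also repeats a gadget until a rare event occurs, but the gadgets are far too large to be monochromatic at $p=1/2$.

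**Color refinement on random inputs.** Color refinement separates all nodes of random graphs (Babai et al., 1980), randomly perturbed graphs (Anastos et al., 2025), and nontrivially colored random regular graphs of growing degree and co-degree (Isaev et al., 2026). There the edges are random, whereas here they are worst-case. We borrow from Babai et al. the idea of examining the top of the degree order. Anastos et al. also obtain independent constraints from groups of nodes with different degrees.

**Anticoncentration.** The isolation lemma (Mulmuley et al., 1987) excludes ties for an optimum using weights from a large range. Halász (1977) treats several fixed linear forms in random signs. O'Donnell et al. (2019) bound the probability that a random sign vector is near the boundary of a polytope. Their bound decays like the inverse square root of the dimension, which is too weak for our union bound. We bound the probability of being near many facets at once. The proof moves points along outer normals as in Nazarov (2003), and uses ball growing (Awerbuch, 1985) and the sampling method of Clarkson & Shor (1989).

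## 3 Preliminaries

Let $\mathcal G=(\mathbb V,\mathbb E,X)$ be a simple undirected graph with $n\ge2$ nodes and node features $X_v$. We identify an induced subgraph with its node set. Two nodes are *isomorphic* if an automorphism maps one to the other. We write $\log$ for $\log_2$.

Given node labels $x_v$, define the colors
$$c_0(v)=(X_v,x_v),\qquad c_{t+1}(v)=\big(c_t(v),\{\!\{c_t(w):w\in N(v)\}\!\}\big).$$
The embedding of $v$ after $t$ message passing layers is a function of $c_t(v)$. With injective layers it determines $c_t(v)$ (Xu et al., 2019; Morris et al., 2019). A forward pass is **$t$-discrete** if $c_t$ is injective.

For a batch of targets, the *concatenated* label of $v$ records which targets contain $v$. The *max-zero-one* label is 1 if some target contains $v$, and 0 otherwise. A **$p$-batch** contains each node, as a one-node target, independently with probability $p$. Section 5.1 adds larger targets.

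Discreteness is what GLASS needs in order to identify its targets.

**Proposition 1.** *Let $\mathcal G$ be connected and $L\ge\operatorname{diam}(\mathcal G)+3$. One decoder, independent of the batch, recovers $(\mathcal G,\mathcal S)$ up to isomorphism from $\{\!\{c_L(v):v\in\mathcal S\}\!\}$, for every 2-discrete pass and every nonempty $\mathcal S$.*

Thus, for any isomorphism-invariant subgraph property, some GLASS model is correct on all targets of every 2-discrete pass. With an additional pooling over the whole graph, three layers suffice and connectivity is not needed. Isomorphic targets have different raw embeddings in such a pass, and it is the decoder that restores invariance.

**Definition 1.** *Two nodes are **alike** if they have the same feature and the same multiset of neighbor features. Let $D(u,v)=N(u)\triangle N(v)$. The **separation** $\delta(\mathcal G)$ is the minimum of $|D(u,v)|$ over alike pairs $u\neq v$.*

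Nodes that are not alike have different colors $c_1$ under all labels, so we assume that an alike pair exists.

**Problem (Identification by a Batch).** For which $\delta$ and $p$ do the max-zero-one labels of a $p$-batch give a discrete pass, with high probability, on every graph of separation at least $\delta$?

## 4 A Comparison Between Concatenation and Max

In this section, we first give two reasons to expect a polylogarithmic answer. We then show that max-zero-one needs much more.

**Proposition 2.** *Let $\delta=\delta(\mathcal G)$.*

1. *If $p\delta\ge3\ln n$, the concatenated labels of a $p$-batch give a 1-discrete pass with probability at least $1-1/(2n)$.*
2. *If $\delta\ge48\log^2n$, then with probability $1-O(2^{-\delta/4})$ no nontrivial automorphism preserves the max-zero-one labels of a $\frac12$-batch.*

Both arguments are standard. The first is that of Babai (1980a), and the second follows the motion lemma (Russell & Sundaram, 1998).

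Breaking all symmetries is not enough, however. If every node of a regular component has the same number of labeled neighbors, message passing learns nothing further there. A component of separation $\delta$ can have an adjacency matrix of rank $O(\log\delta)$. The coincidence then amounts to $O(\log\delta)$ linear equations and has probability $2^{-O(\log^2\delta)}$. In a graph with many components, it will occur.

**Theorem 1.** *There is a constant $\gamma>0$ such that, for all integers $\delta\ge64$ and $n_0\ge\delta^3$, some connected featureless graph with $n\in[n_0,2n_0]$ nodes and separation at least $\delta$ has the following property. Suppose that $p\in[0,1]$ and*
$$\log\delta\cdot\log(p\delta+\log\delta)\le\gamma\log n.\tag{1}$$
*Then, with probability at least $1-2e^{-\sqrt n}$, the max-zero-one labels of a $p$-batch leave two non-isomorphic nodes with the same color $c_t$ for all $t$. If $p\delta\ge1$, both nodes can be chosen from the batch.*

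Condition (1) holds for **every** $p$ when $\delta\le2^{\sqrt{(\gamma/2)\log n}}$.

## 5 The Expressive Power of a Batch

We now show that this obstruction occurs at the right scale. From here on, $\Lambda=2^{300\sqrt{\log n}}$.

### 5.1 Two Layers Suffice Above the Threshold

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $k\ge1$ be an integer and let $F\subseteq\mathbb V$ have at most $2^k$ nodes. Set $x_z=1$ on $F$, and let the other labels be independent bits with $\Pr[x_z=1]=p_z\le\frac12$. If*
$$\sum_{z\in D(u,v)\setminus F}p_z\ge2^{90k}\qquad\text{for all alike }u\ne v,\tag{2}$$
*then the pass is 2-discrete with probability at least $1-Cn^42^{-k^2}$.*

To separate $u$ from $v$, we sort the nodes of $D(u,v)$ by their numbers of labeled neighbors. We show that the top of this list splits into many small groups with wide gaps between them. The gaps survive any change to the groups' own labels, so each group gives an independent chance to tell $u$ from $v$.

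The main work is to exclude long runs of near ties. A run of $2^k$ nodes forces $k$ nearly tight, robustly independent linear inequalities. There can be about $n^k$ ways to choose these, and we can afford only a factor $n^{O(1)}$. Appendix A.4 removes this loss by convexity.

**Corollary 1.** *Let a batch consist of fixed targets with union $F$, together with random targets. The max-zero-one pass is 2-discrete with probability $1-O(n^{-4})$ in each of the following cases.*

1. *The random targets form a $p$-batch, $\min(p,1-p)\,\delta(\mathcal G)\ge\Lambda$, and $|F|\le2^{\sqrt{\log n}}$.*
2. *The union of the random targets is a uniformly random set of exactly $pn$ nodes, with the same conditions on $p$ and $F$.*
3. *The random targets form a $\frac12$-batch, and $|D(u,v)\setminus F|\ge\Lambda$ for all alike $u\ne v$. Here $F$ may have any size.*

Case 2 covers independent uniformly random targets of any sizes, after conditioning on the size of their union. Case 3 covers a given batch padded with random nodes. Case 1 also applies to the zero-one trick, by reading the labeled set as a single target. On a connected graph with $\delta(\mathcal G)\ge2\Lambda$, that trick identifies all but an $O(n^{-4})$ fraction of the $2^n$ induced subgraphs.

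Together with Theorem 1, Corollary 1 places the threshold at $2^{\Theta(\sqrt{\log n})}$. Two layers are optimal for discreteness, since $c_1$ takes at most $2(d+1)$ values on a featureless $d$-regular graph.

### 5.2 The Cost of Taking the Maximum

The next result makes no explicit assumption on the structure of the graph.

**Theorem 3.** *Let $\mathcal G$ be any graph and let $\Lambda p\le\frac12$. Suppose that the concatenated labels of a $p$-batch give a 1-discrete pass with probability at least $\frac12$. Then the max-zero-one labels of a $\Lambda p$-batch give a 2-discrete pass with probability $1-O(n^{-4})$. The factor $\Lambda$ cannot be replaced by $2^{o(\sqrt{\log n})}$, even if arbitrarily many layers are allowed.*

Finally, we return to the example from the introduction. A strongly regular graph is *primitive* if it and its complement are connected.

**Corollary 2.** *On a featureless primitive strongly regular graph, zero-one GLASS of any depth gives all one-node targets the same embedding. If $n^{1/2+o(1)}$ random nodes are added to the batch, five-layer max-zero-one GLASS identifies any given target of at most $2^{\sqrt{\log n}}$ nodes up to isomorphism, with probability $1-O(n^{-4})$.*

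Infinitely many such graphs have no two isomorphic nodes, for example the block graphs of large asymmetric Steiner triple systems (Babai, 1980b). On them, GLASS distinguishes no one-node targets at batch size 1 or $n$. At suitable intermediate sizes it distinguishes all of them.

## 6 Conclusion

The other members of a batch can make GLASS complete. The separation needed for this, and the worst-case cost of replacing one-layer concatenation by the maximum, are both $2^{\Theta(\sqrt{\log n})}$.

The results have limits. Our constants are far too large to give guarantees on existing benchmarks, and we assume injective layers and an unrestricted decoder. The random part of the batch does not model sampling from a dataset of connected subgraphs. We leave open whether Theorem 3 extends to deeper concatenation models, and whether (1) gives the right tradeoff when $p\delta\gg\log n$ and $\delta$ is far above the threshold.

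## 7 Reproducibility Statement

This paper has no experiments. All proofs are in the Appendix. Theorem 2 is proved in Appendices A.3–A.6, using only the Cauchy–Binet formula and the inequalities of Markov, Chernoff, Hoeffding and Bernstein.

## References

- R. Abboud, İ. İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.
- M. Anastos, M. Kwan, B. Moore. Smoothed analysis for graph isomorphism. *STOC*, 2025.
- B. Awerbuch. Complexity of network synchronization. *J. ACM*, 1985.
- L. Babai. On the complexity of canonical labeling of strongly regular graphs. *SIAM J. Comput.*, 1980a.
- L. Babai. Almost all Steiner triple systems are asymmetric. *Ann. Discrete Math.*, 1980b.
- L. Babai, P. Erdős, S. Selkow. Random graph isomorphism. *SIAM J. Comput.*, 1980.
- K. Clarkson, P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.
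- G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*, 1977.
- M. Isaev, T. Makai, B. McKay, P. Prałat, J. Tan, M. Zhukovskii. Canonical labelling of random regular graphs. *ICALP*, 2026.
- C. Morris et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.
- K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
- F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.
- R. Nerem, M. Black, A. Vasileiou, C. Morris, Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.
- A. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory A*, 1988.
- R. O'Donnell, R. Servedio, L.-Y. Tan. Fooling polytopes. *STOC*, 2019.
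- P. A. Papp, K. Martinkus, L. Faber, R. Wattenhofer. DropGNN: Random dropouts increase the expressiveness of graph neural networks. *NeurIPS*, 2021.
- P. A. Papp, R. Wattenhofer. A theoretical comparison of graph neural network extensions. *ICML*, 2022.
- A. Russell, R. Sundaram. A note on the asymptotics and computational complexity of graph distinguishability. *Electron. J. Combin.*, 1998.
- R. Sato, M. Yamada, H. Kashima. Random features strengthen graph neural networks. *SDM*, 2021.
- X. Wang, P. Li, M. Zhang. Improving graph neural networks on multi-node tasks with the labeling trick. arXiv:2304.10074, 2023.
- X. Wang, M. Zhang. GLASS: GNN with labeling tricks for subgraph representation learning. *ICLR*, 2022.
- K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.
- M. Zhang, P. Li, Y. Xia, K. Wang, L. Jin. Labeling trick: A theory of using graph neural networks for multi-node representation learning. *NeurIPS*, 2021.

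## A Appendix

### A.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Take $v\in\mathcal S$. Unfolding $c_L(v)$ gives the set of colors $c_3(w)$ of all nodes within distance $L-3$ of $v$, that is, of all nodes. The color $c_3(w)$ contains $X_w$, $c_2(w)$, and the colors $c_2$ of the neighbors of $w$. Since $c_2$ is injective, this describes a copy of $\mathcal G$ whose nodes are the colors $c_2$. The colors $c_2(v)$ for $v\in\mathcal S$ locate the target in this copy. $\square$

*Proof of Proposition 2.* (1) With probability at least $1-\binom n2e^{-p\delta}\ge1-1/(2n)$, the batch meets $D(u,v)$ for every alike pair. A batch node in $D(u,v)$ has a unique label, which occurs among the neighbors of exactly one of $u$ and $v$.

(2) Let $\Gamma_s$ be the set of automorphisms that move exactly $s>0$ nodes. If $\pi$ moves $u$, it moves every node of $D(u,\pi u)$. So $\Gamma_s$ is empty for $s<\delta$.

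Sample a set $R$ at rate $p=3\ln n/\delta$. For each $\pi\in\Gamma_s$, with probability at least $\frac12-\frac1{2n}\ge\frac14$, the set $R$ meets $D(u,v)$ for every alike pair and contains at most $2ps$ nodes moved by $\pi$. Fix an $R$ that works for at least a quarter of $\Gamma_s$. Only the identity fixes $R$ pointwise, so an automorphism is determined by its restriction to $R$. Hence $|\Gamma_s|\le4n^{4ps}\le4\cdot2^{s/4}$.

Each member of $\Gamma_s$ preserves the labels with probability at most $2^{-s/2}$. Summing over $s\ge\delta$ proves the claim. $\square$

### A.2 Proof of Theorem 1

**The gadgets.** Put $d=2\lceil\log\delta\rceil$ and $h=d\delta$. Since $\delta\ge64$, we have $2^{d-2}\ge h$. A gadget has three parts $V_i$, $i\in\mathbb Z_3$, each made of two halves of $h$ nodes. Every node $w$ carries two vectors $\alpha(w),\beta(w)\in\mathbb Z^d$.

- In the first half of a part, the $\alpha(w)$ are distinct vectors in $\{\pm1\}^d$ with first coordinate $+1$. Each standard basis vector occurs $\delta$ times as $\beta(w)$.
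- The second half contains a mirror image of each such node, with vectors $-\alpha(w)$ and $-\beta(w)$.

Join $w\in V_i$ to $z\in V_{i+1}$ exactly when $\langle\alpha(w),\beta(z)\rangle=1$. There are no other edges. Each node is adjacent to one node of each mirror pair in the other two parts, so its degree is $2h$. Two nodes of one part that are not mirror images have a common neighbor. It follows that the gadget is connected.

If $w,w'\in V_i$ and their $\alpha$-vectors differ in $r$ coordinates, then $|D(w,w')\cap V_{i+1}|=2\delta r$. If $w,w'$ lie in different parts, then $|D(w,w')|\ge2h\ge4\delta$. We use two gadgets.

- In $H$, some two nodes of one part have the same $\beta$-vector and $\alpha$-vectors differing in one coordinate. For them, $|D(w,w')|=2\delta$.
- In $H'$, every $\alpha$-vector has an even number of entries $-1$. This is possible because $d$ is even and $2^{d-2}\ge h$. Here $|D(w,w')|\ge4\delta$ for all pairs.

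Thus $H$ and $H'$ are not isomorphic.

**The graph.** Let $\mathcal G_0$ consist of $s=\lceil n_0/(12h)\rceil$ disjoint copies of each gadget, and let $\mathcal G$ be its complement. Then $\mathcal G$ is connected and has $n=12hs\in[n_0,2n_0]$ nodes. Complementation changes $|D(u,v)|$ by at most 2, so $\delta(\mathcal G)\ge2\delta-2\ge\delta$. No automorphism maps a node in a copy of $H$ to a node in a copy of $H'$.

**Balanced copies.** Let $a=\min(h,\lfloor(h+1)p\rfloor)$. This is a most likely value of $\mathrm{Bin}(h,p)$, so it has probability at least $1/(h+1)$. Call a part *balanced* if each half has exactly $a$ labeled nodes and the vectors $(\alpha(w),\beta(w))$ of the labeled nodes of the part sum to zero.

Condition on both halves having $a$ labeled nodes. The sum over the first half and the negated sum over the second are then independent and identically distributed in $\{-a,\dots,a\}^{2d}$. By Cauchy–Schwarz, they agree with probability at least $(2a+1)^{-2d}$. So a copy of either gadget has three balanced parts with probability at least
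$$\theta=(h+1)^{-6}(2ph+3)^{-6d}.$$
We have $s\theta=n\cdot2^{-O(\log\delta\,\log(p\delta+\log\delta))}$, which is at least $\sqrt n$ by (1) if $\gamma$ is small. With probability at least $1-2e^{-\sqrt n}$, there is therefore a balanced copy of $H$ and a balanced copy of $H'$.

In a balanced copy, the number of labeled neighbors of $w\in V_i$ in $V_{i+1}$ is
$$\sum_{z\in V_{i+1}}x_z\,\frac{1+\langle\alpha(w),\beta(z)\rangle}2=a.$$
In the same way, $w$ has $a$ labeled neighbors in $V_{i-1}$.

Partition $\mathbb V$ into the labeled nodes of the two copies, the unlabeled nodes of the two copies, and singletons. Two nodes of one class have the same label and the same number of neighbors in each class. This holds in $\mathcal G_0$, and hence in $\mathcal G$. By induction, every $c_t$ is constant on classes. Each of the first two classes meets both copies unless it is empty. If $p\delta\ge1$, then $a\ge1$, so the labeled class is nonempty. $\square$

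### A.3 Boolean Vectors Span a Large Volume

In Appendices A.3–A.6, $k$ exceeds a sufficiently large absolute constant, and
$$M=2^k,\qquad m=M^3,\qquad\varepsilon=M^{-20},\qquad\eta=M^{-41}.$$
The norm $\|\cdot\|$ is Euclidean. The *volume* of $k$ vectors is the square root of their Gram determinant.

The first lemma is a quantitative form of the fact that a $k$-dimensional affine subspace contains at most $2^k$ Boolean points (cf. Odlyzko, 1988).

**Lemma 1.** *Any set $T$ of $M$ distinct vectors in $\{0,1\}^I$ contains distinct $a_0,\dots,a_k$ such that the unit vectors $(a_i-a_0)/\|a_i-a_0\|$, $1\le i\le k$, have volume at least $M^{-k}$.*

*Proof.* Start with $T_1=T$. For $i=1,\dots,k$, take two members of $T_i$ at maximum Hamming distance $d_i$. Choose uniformly at random a coordinate $z_i$ on which they differ, and split $T_i$ by this coordinate. Let $T_{i+1}$ be a part of size at least $|T_i|/2$, and take $a_i$ from the other part. Since $|T_i|\ge2^{k-i+1}$, all steps are possible. Finally, take $a_0\in T_{k+1}$. All choices other than the $z_i$ follow fixed rules.

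Fix an outcome $(a_0,\dots,a_k)$ of probability at least $M^{-k-1}$. Since $a_i,a_0\in T_i$, each sequence $(z_1,\dots,z_k)$ that produces it has probability $\prod_id_i^{-1}\le\prod_i\|a_i-a_0\|^{-2}$. So at least $M^{-k-1}\prod_i\|a_i-a_0\|^2$ sequences produce it.

Consider the matrix with rows $a_i-a_0$. For each such sequence, column $z_j$ has entry $\pm1$ in row $j$ and zeros in all later rows. The corresponding $k\times k$ minor is thus $\pm1$. The last nonzero entry of a column determines its place in the sequence, so different sequences give different column sets. By Cauchy–Binet, the Gram determinant is at least the number of sequences. After normalizing the rows, it is at least $M^{-k-1}\ge M^{-2k}$. $\square$

### A.4 A Littlewood–Offord Inequality for Corners

Let $e_1,\dots,e_J\in\mathbb R^I$ be unit vectors with $\|e_i\|_\infty\le\eta$, and let $t_1,\dots,t_J$ be real numbers. Put
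$$K=\{\xi\in\{\pm1\}^I:\langle e_i,\xi\rangle\le t_i\text{ for all }i\}.$$
Constraint $i$ is *tight* at $\xi\in K$ if $\langle e_i,\xi\rangle\ge t_i-\varepsilon$. Call $\xi\in K$ a *corner* if the vectors of some $k$ tight constraints have volume at least $M^{-k}$. Let $\mu$ be the uniform measure on $\{\pm1\}^I$.

**Lemma 2.** *If $J\le M^k$, the corners have measure at most $JM^{-4k}$.*

*Proof.* We push each corner outward in many directions, and show that the direction can be approximately recovered from the result.

We may assume $J\ge k$. Put $q=M^{10}$, and let $\mathcal H$ be the set of vectors
$$h=\frac1{kq}\sum_{r=1}^k\ell_r\,e_{i_r},\qquad\ell_r\in\{0,\dots,q\},\quad i_r\in\{1,\dots,J\}.\tag{3}$$
The coefficients sum to at most 1, so $\|h\|\le1$ and $\|h\|_\infty\le\eta$. With $\rho=J(q+1)$, we have $|\mathcal H|\le\rho^k\le2^{2k^3}$.

Call $h$ *tight* at $\xi\in K$ if it has a representation (3) that uses only constraints tight at $\xi$. In that case
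$$\langle h,\xi'-\xi\rangle\le\varepsilon\qquad\text{for all }\xi'\in K.\tag{4}$$
Let $B(g,R)=\{h\in\mathcal H:\|h-g\|\le R\}$ and $R_j=5^j/q$, so that $R_j^2\ge\varepsilon$. For $g\in\mathcal H$ and $0\le j<k$, define
$$E_{j,g}=\{\xi\in K:\text{some }h\in B(g,R_j)\text{ is tight at }\xi\},$$
$$E'_{j,g}=\{\zeta\in\{\pm1\}^I:\text{some }\xi\in E_{j,g}\text{ has }|\langle e_i,\zeta-\xi-g\rangle|\le\varepsilon\text{ for all }i\}.$$

**Step 1: pushing loses little measure.** We claim that
$$\mu(E_{j,g})\le M^k\mu(E'_{j,g})+2^{-3k^3}.\tag{5}$$
Draw $\xi\sim\mu$. Obtain $\zeta$ by overwriting each coordinate $z$ with $\operatorname{sign}(g_z)$, independently with probability $|g_z|$. The variables $\zeta_z-\xi_z-g_z$ are independent and centered, are bounded by 2 in absolute value, and have variance at most $2\eta$. So $\langle e_i,\zeta-\xi-g\rangle$ has variance at most $2\eta$ and summands bounded by $2\eta$. Bernstein's inequality gives
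$$\Pr\big[\exists i:|\langle e_i,\zeta-\xi-g\rangle|>\varepsilon\big]\le2Je^{-\varepsilon^2/(6\eta)}=2Je^{-M/6}.$$

The coordinates of $\zeta$ are independent with means $g_z$. Its density with respect to $\mu$ is therefore $\prod_z(1+g_z\zeta_z)\le e^{\langle g,\zeta\rangle}$. Since $\mathbf E\langle g,\zeta\rangle=\|g\|^2\le1$, Hoeffding's inequality shows that the density at $\zeta$ exceeds $M^k$ with probability at most $\exp(-(k^2\ln2-1)^2/2)$.

These two exceptional probabilities sum to at most $2^{-3k^3}$. Outside the exceptional events, $\xi\in E_{j,g}$ implies that $\zeta$ is a point of $E'_{j,g}$ with density at most $M^k$. This proves (5).

**Step 2: the result determines the direction.** We claim that if $\zeta\in E'_{j,g}\cap E'_{j,g'}$, then $\|g-g'\|\le4R_j$.

Let $(\xi,h)$ and $(\xi',h')$ witness the two memberships. Applying (4) twice gives $\langle h-h',\xi'-\xi\rangle\le2\varepsilon$. The vector $y=(g-g')-(\xi'-\xi)$ satisfies $|\langle e_i,y\rangle|\le2\varepsilon$ for all $i$, so $|\langle h-h',y\rangle|\le4\varepsilon$. Since $\|h-g\|$ and $\|h'-g'\|$ are at most $R_j$,
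$$\|g-g'\|^2-2R_j\|g-g'\|\le\langle h-h',g-g'\rangle\le6\varepsilon\le6R_j^2.$$
The claim follows.

Define the weights $\omega_j(g)=1/|B(g,4R_j)|$. For fixed $j$ and $\zeta$, the set $\{g:\zeta\in E'_{j,g}\}$ lies in the $4R_j$-ball around each of its members. Its total weight is thus at most 1, and so $\sum_g\omega_j(g)\mu(E'_{j,g})\le1$. Put
$$\Phi(\xi)=\sum_{j<k}\sum_{g\in\mathcal H}\omega_j(g)\,\mathbf 1[\xi\in E_{j,g}].$$
By (5),
$$\mathbf E_\mu\Phi\le k\big(M^k+|\mathcal H|\,2^{-3k^3}\big)\le2kM^k.\tag{6}$$

**Step 3: a corner has many directions.** Let $\xi$ be a corner, witnessed by $e_{i_1},\dots,e_{i_k}$. The parallelepiped $P=\{\sum_r\theta_re_{i_r}:0\le\theta_r\le1/k\}$ has $k$-dimensional volume at least $(kM)^{-k}$. The vectors (3) with these indices are tight at $\xi$, and every point of $P$ is within $1/q\le R_k$ of one of them.

Among these vectors, choose a maximal set $Q$ with pairwise distances greater than $2R_k$. The $k$-dimensional balls of radius $3R_k$ around $Q$ cover $P$, and each has volume at most $(6R_k)^k$. Hence
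$$|Q|\ge(6kMR_k)^{-k}=\Big(\frac{M^9}{6k\,5^k}\Big)^k\ge M^{6k}.$$

Take $h\in Q$. The $k$ ratios $|B(h,R_{j+1})|/|B(h,R_j)|$, $0\le j<k$, have product at most $\rho^k$. Choose $j$ for which the ratio is at most $\rho$. Every $g\in B(h,R_j)$ satisfies $\xi\in E_{j,g}$ and $B(g,4R_j)\subseteq B(h,R_{j+1})$. These $g$ therefore contribute at least $1/\rho$ in total to $\Phi(\xi)$.

The balls chosen for different $h\in Q$ are disjoint, so $\Phi(\xi)\ge M^{6k}/\rho$. By (6) and Markov's inequality, the corners have measure at most $2kJ(q+1)M^{-5k}\le JM^{-4k}$. $\square$

### A.5 Few Near Ties at the Top

**Lemma 3.** *Let $m\le|W|\le n\le M^k$. For $w\in W$, let $Z_w=b_w+\langle a_w,x\rangle$, where $b_w\in\mathbb R$, the vectors $a_w\in\{0,1\}^I$ have pairwise Hamming distance at least $M^{82}$, and $x$ is uniform on $\{0,1\}^I$. List $W$ by nonincreasing $Z_w$, breaking ties by a fixed rule. With probability at least $1-4n^2M^{-k}$, no $M$ of the first $m$ values lie in an interval of length $\tau=2M^4$.*

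*Proof.* Write $\xi=2x-\mathbf 1$. For $w_0\in W$ and $W'\subseteq W$, let $K(w_0,W')$ be defined by the constraints
$$Z_w-Z_{w_0}\le\tau\qquad(w\in W'\setminus\{w_0\}).$$
Dividing by $\|a_w-a_{w_0}\|/2$ puts each constraint in the form of Appendix A.4, with $e_w=(a_w-a_{w_0})/\|a_w-a_{w_0}\|$ and $\|e_w\|_\infty\le\eta$. If $|Z_w-Z_{w_0}|\le\tau$, the normalized constraint holds with slack at most $4\tau\eta\le\varepsilon$.

Fix a point $x$ at which the conclusion fails. Apply Lemma 1 to the vectors $a_w$ of the $M$ offending indices, obtaining $w_0,\dots,w_k$. Let $W'$ contain each index independently with probability $1/m$. With probability at least $m^{-k}(1-1/m)^m\ge M^{-3k}/4$, the members of $W'$ among the first $m$ indices are exactly $w_1,\dots,w_k$. All other $w\in W'$ then have $Z_w\le Z_{w_0}$, so $\xi$ is a corner of $K(w_0,W')$.

The distribution of $W'$ does not depend on $x$. Averaging over $x$ and applying Lemma 2 gives
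$$\Pr[\text{failure}]\cdot\frac{M^{-3k}}4\le\sum_{w_0\in W}\mathbf E_{W'}\,\mu\big(\text{corners of }K(w_0,W')\big)\le n^2M^{-4k}.\qquad\square$$

### A.6 Proof of Theorem 2

By choosing $C$ large, we may assume that $k$ is large and $n\le2^{k^2}=M^k$. Otherwise the bound is trivial.

**Reduction to fair bits.** Put each $z\notin F$ into a set $I$ independently with probability $2p_z$. Give independent fair bits to $I$, label 1 to $F$, and label 0 to all other nodes. This produces the required distribution. By (2) and Chernoff's inequality, with probability at least $1-n^2e^{-M^{90}/4}$,
$$|D(u,v)\cap I|\ge M^{90}\qquad\text{for all alike }u\ne v.\tag{7}$$
Fix such an $I$ and an alike pair $u\ne v$. It suffices to prove that
$$\Pr[c_2(u)=c_2(v)]\le5n^2M^{-k},\tag{8}$$
since a union bound over pairs then gives the theorem.

Let $Z_w$ be the number of labeled neighbors of $w$. Put $\sigma_w=1$ on $N(u)\setminus N(v)$ and $\sigma_w=-1$ on $N(v)\setminus N(u)$. Partition $D(u,v)\cap(I\cup F)$ into classes of alike nodes. The color $c_1(w)$ determines $x_w$, $Z_w$, and the class of $w$. Common neighbors of $u$ and $v$ cancel, so $c_2(u)=c_2(v)$ implies
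$$\sum_{w\in W:\,Z_w=s}\sigma_wx_w=0\qquad\text{for every class }W\text{ and every integer }s.\tag{9}$$

We use the following observation twice. Suppose that $r$ fixed disjoint subsets of $D(u,v)$ each meet $I$. Then their sums $\sum\sigma_wx_w$ all vanish with probability at most $2^{-r}$, even after conditioning on all labels outside them.

**Case 1: at least $M$ classes meet $I$.** Sum (9) over $s$. By the observation, the probability in (8) is at most $2^{-M}\le M^{-k}$.

**Case 2: fewer than $M$ classes meet $I$.** By (7), some class $W$ has at least $m$ nodes. For $w\in W$, we have $Z_w=|N(w)\cap F|+\langle a_w,x|_I\rangle$, where $a_w$ is the indicator of $N(w)\cap I$. The nodes of $W$ are alike, so (7) shows that Lemma 3 applies.

Put $r=M^2$. For $Y\subseteq W$ with $1\le|Y|\le m$, let $Z_w^Y$ count the labeled neighbors of $w$ outside $Y$. Then
$$Z_w^Y\le Z_w\le Z_w^Y+m.\tag{10}$$
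Let $A_Y$ be the event that $Y$ has a partition into nonempty sets $Y_1,\dots,Y_r$ such that, with $Y_{r+1}=W\setminus Y$,
$$Z_w^Y>Z_{w'}^Y+m\qquad\text{whenever }w\in Y_i,\ w'\in Y_j,\ i<j\le r+1.$$
This event depends only on the labels outside $Y$. When it holds, we choose the partition as a function of those labels.

*Some $A_Y$ is likely to hold.* Suppose that the conclusion of Lemma 3 holds. Divide the first $m$ positions of the list into $r$ blocks of $M$ consecutive positions. The values in each block span more than $2M^4$, so two consecutive values in the block differ by more than $2M^3=2m$. Cut the list at one such gap in each block, and let $Y$ be the set of nodes before the last cut. By (10), $A_Y$ holds.

*Few $A_Y$ hold together.* On $A_Y$, (10) gives $Z_w>Z_{w'}$ for $w\in Y_i$, $w'\in Y_j$ and $i<j$. In particular, $Y$ consists of the first $|Y|$ nodes of the list. At most one set of each size can qualify, so $\sum_Y\Pr[A_Y]\le m$.

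*Each $A_Y$ makes a collision unlikely.* On $A_Y$, each $Y_i$ is a union of level sets of $Z$ on $W$, whatever the labels inside $Y$ are. Thus (9) forces $\sum_{w\in Y_i}\sigma_wx_w=0$ for all $i\le r$. At most $|F|\le M$ of these sets avoid $I$. Conditioning on the labels outside $Y$ and using the observation gives
$$\Pr[A_Y\text{ and }c_2(u)=c_2(v)]\le2^{M-r}\Pr[A_Y].$$

Combining the three statements,
$$\Pr[c_2(u)=c_2(v)]\le4n^2M^{-k}+m\,2^{M-M^2}\le5n^2M^{-k}.$$
This proves (8) and the theorem. $\square$

### A.7 Proofs of Corollary 1, Theorem 3 and Corollary 2

We may assume that $n$ is large. Take $k=\lceil3\sqrt{\log n}\,\rceil$. Then $2^{90k}\le\Lambda/4$, and the failure probability in Theorem 2 is $O(n^{-5})$.

*Proof of Corollary 1.* In case 1 with $p\le\frac12$, the sum in (2) is at least $\Lambda-|F|\ge\Lambda/2$, and $|F|\le2^k$. So Theorem 2 applies.

In case 1 with $p>\frac12$, and in case 3, exchange the labels 0 and 1. This does not affect discreteness. Now $p_z=0$ on $F$ and $p_z=1-p$ elsewhere, with $p=\frac12$ in case 3. Theorem 2 applies with an empty fixed set, as the sum is again at least $\Lambda/2$.

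Case 2 is case 1 conditioned on the $p$-batch having exactly $pn$ nodes. This is the most likely size, so it has probability at least $1/(n+1)$. The failure probability is therefore $O(n^{-4})$. $\square$

*Proof of Theorem 3.* Let $u\ne v$ be alike. If the batch avoids $D(u,v)\cup\{u,v\}$, then $c_1(u)=c_1(v)$ under concatenated labels. The hypothesis thus gives $p(|D(u,v)|+2)\ge\frac12$. As $p\le\frac18$, we get $\Lambda p\,|D(u,v)|\ge\Lambda/4$. Theorem 2 applies with $F=\emptyset$.

For optimality, use Theorem 1 with $\delta=\lfloor2^{\sqrt{(\gamma/2)\log n_0}}\rfloor$ and $n_0\to\infty$. By Proposition 2, concatenation succeeds at $p=3\ln n/\delta$. Multiplying this rate by $2^{o(\sqrt{\log n})}$ keeps it below $\frac12$. By Theorem 1, max-zero-one fails at that rate with high probability, at every depth. $\square$

*Proof of Corollary 2.* Label one node $v$, and partition the nodes by their distance from $v$. In a strongly regular graph, the number of neighbors that a node of one class has in any class depends only on the two distances and the parameters of the graph. So $c_t(v)$ does not depend on the choice of $v$.

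A primitive strongly regular graph has diameter 2, and any two of its neighborhoods differ in $\Omega(\sqrt n)$ nodes (Babai, 1980a). Hence case 2 of Corollary 1 applies with $O(\Lambda\sqrt n)=n^{1/2+o(1)}$ random nodes. Proposition 1 with $L=5$ completes the proof. $\square$
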